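\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\ep}{\epsilon}

\title{A short proof that exact majority and leader election are solvable\\
with $O(\log^2 n)$ states in $O(\log^2 n)$ time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a population protocol, $n$ anonymous nodes meet in uniformly random pairs and change state by a common rule.
Bilke, Cooper, Els\"asser and Radzik (2017) showed that, given a polynomial upper bound on $n$, both exact majority and leader election
have symmetric, always correct protocols with $O(\log^2 n)$ states and $O(\log^2 n)$ parallel time, with high probability and in expectation.
We give a short, self-contained proof of this result, including its sharper time bound for large initial majorities.

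In the majority protocol, two nodes set their counters to the maximum plus one, and average their weights to a precision given by that counter.
The protocol has no set-up, no stages within a phase, and no test for termination.
The leader election protocol has no set-up and no common rounds.
Each candidate counts upwards and occasionally skips a block of values on a coin toss.
With high probability, two candidates can both survive only by tossing the same sequence.
The only outside tools are the inequalities of Markov, Chernoff and McDiarmid.
\end{abstract}

\section{Introduction}

A \emph{population protocol}~\cite{AADFP} runs on $n$ nodes, each holding a state from a finite set.
In every \emph{step} a pair of distinct nodes is drawn uniformly and independently of the past, and the two nodes update their states deterministically.
We call the sequence of pairs the \emph{schedule}.
As in~\cite{BCER}, the update must be \emph{symmetric}: both nodes apply the same function to their own state and their partner's.
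One unit of (parallel) \emph{time} is $n/2$ steps.

Every state has an output.
In \emph{exact majority}, $a_0$ nodes start with opinion $A$ and the other $b_0\ne a_0$ with opinion $B$, and all nodes must output the more frequent opinion.
We write $\ep=|a_0-b_0|/n\ge 1/n$.
In \emph{leader election}, $n\ge3$ nodes start in a common state, and exactly one must output ``leader''.
(For $n=2$ symmetry makes this impossible.)

A configuration is \emph{stable} if its outputs are correct and no sequence of interactions can change any of them.
We bound the time until a stable configuration is reached, which also bounds the convergence time.
Throughout, $\alpha\ge5$ is an arbitrary constant, on which the protocols may depend, and \emph{w.h.p.} means with probability at least $1-n^{-\alpha}$ for all large $n$.

\subsection{Previous work}

Draief and Vojnovi\'c~\cite{DV} and Mertzios et al.~\cite{MNRS} analysed four-state majority protocols, which are always correct but take polynomial time.
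Angluin, Aspnes and Eisenstat~\cite{AAE} amplified the imbalance by alternately cancelling and doubling opinions, with a leader keeping time.
Alistarh, Gelashvili and Vojnovi\'c~\cite{AGV} averaged integer weights instead, at the cost of many states.
For leader election, Alistarh and Gelashvili~\cite{AG} let each candidate count its interactions and withdraw when it hears of a larger count.
They obtained $O(\log^3 n)$ states and time.
Alistarh et al.~\cite{AAEGR} solved both problems in polylogarithmic time with $O(\log^2 n)$ states, and used the parity of a partner's number of interactions as a coin.

Bilke et al.~\cite{BCER} reached $O(\log^2 n)$ states and time for both problems.
Their majority protocol has cancelling and doubling stages, separated by buffers and guarded by consistency checks.
Their leader election selects candidates by a lottery, tests whether the winner is unique, and restarts if it is not.

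Later protocols are more economical.
Alistarh, Aspnes and Gelashvili~\cite{AAG} need only $O(\log n)$ states, using a phase clock that rests on the analysis of two-choice load balancing.
G\k{a}sieniec and Stachowiak~\cite{GS} elect a leader with $O(\log\log n)$ states, using a clock driven by a small elected junta.
Expected time $O(\log n)$ is attained in~\cite{SOIKM,BGK} for leader election and in~\cite{DEGSSU} for majority.

The simplest earlier solutions that we know are also the closest to ours.
For majority, Berenbrink et al.~\cite{BEFKKR} average integer loads and multiply them once per phase.
Their proof combines junta election, the clock of~\cite{GS}, a load-balancing theorem (see~\cite{BFKK}), and a procedure for finishing and detecting errors.
For leader election, Berenbrink, Kaaser, Kling and Otterbach~\cite{BKKO} first mark about $n/\log n$ nodes.
They then run the tournament of~\cite{AG}, counting only meetings with marked nodes.

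\subsection{Our contributions}

We reprove the results of~\cite{BCER} in full (Theorems~\ref{thm:maj} and~\ref{thm:le}).
The bounds are not new. The contribution is a proof that spends the $O(\log^2 n)$ states on removing machinery.

For majority we keep the averaging and doubling of~\cite{BEFKKR}, and the fallback to the four-state protocol used in~\cite{BCER,BEFKKR}.
Every node runs the rule ``maximum plus one'', versions of which are run by the candidates in~\cite{AG} and by the junta in~\cite{GS}.
A standard count of chains of interactions limits the speed of this clock, so no junta is needed.
Weights take only thirteen values at each precision, so the familiar potential ``load above a threshold'' replaces the load-balancing theorem.
Nodes never need to learn that they have finished, because agreement on a sign is preserved by every interaction.

For leader election we add one rule to the tournament of~\cite{AG}: a candidate may skip a block of values, depending on a parity coin from~\cite{AAEGR}.
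As in~\cite{AG}, we compare candidates two at a time.
Elimination by coin tosses is well known~\cite{AAG,GS,SOIKM}, but there it is paced by a common clock.
Here the outcome of a toss shows in how long the candidate takes to cross a block, and a three-line timing argument replaces synchronization.

Both protocols depend on a single integer $k$ with $32(\alpha+2)\ln n\le k=O(\log n)$.
Such a $k$ can be computed from any polynomial upper bound on $n$. Put
\[
 m=36k,\qquad M=(k+1)m=O(\log^2 n),\qquad T=kn .
\]
The number $T$ appears only in the analysis.
When proving time bounds we take $n$ so large that $Mn+3T\le n(n-1)$.

The two analyses share one lemma, which concerns only the schedule.
In a \emph{broadcast}, one node is informed at the start, and informed nodes inform their partners.
A \emph{chain} is a sequence of interactions, at increasing steps, in which each shares a node with the next.
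For example, the interactions of one node form a chain.
The \emph{parity} of a node is its number of interactions so far, modulo~$2$.
The population is \emph{balanced} if each parity is held by at least $n/3+1$ nodes.

\begin{lemma}\label{lem:sched}
With probability $1-o(n^{-\alpha})$ the schedule is \emph{regular}, meaning that within its first $n^2$ steps:
\begin{enumerate}
\item[(a)] in any $T$ consecutive steps, a broadcast from any node informs all nodes (in particular, every node interacts);
\item[(b)] no $3T$ consecutive steps contain a chain of $m$ interactions;
\item[(c)] in any $mn$ consecutive steps, every node interacts at least $m$ times;
\item[(d)] the population is balanced after every step $t\ge n$.
\end{enumerate}
\end{lemma}

Complete proofs of all statements are in the Appendix.

\section{Exact majority by averaging with growing precision}\label{sec:maj}

A node is either in the state $\fail$ or in a \emph{legal} state $(c,w)$, consisting of a \emph{clock} and a \emph{weight}:
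\[
 c\in\{0,1,\dots,M\},\qquad w\in g(c)\cdot\{-6,-5,\dots,6\},\qquad\text{where } g(c)=2^{-\lfloor c/m\rfloor}.
\]
The initial state is $(0,1)$ for opinion $A$ and $(0,-1)$ for opinion $B$.

\begin{framed}
\noindent\textbf{Interaction of $u$ and $v$.} If either is in $\fail$, both move to $\fail$. Otherwise:
\begin{enumerate}
\item Propose the clock $c=\max(c_u,c_v)+1$ for both nodes.
\item Propose as weights the mean $(w_u+w_v)/2$, rounded to a multiple of $g(c)$: upwards for the node of larger weight, downwards for the other.
\item If both proposed states are legal, adopt them. If not, the interaction is an \emph{overflow}:
the nodes keep their states if $w_uw_v>0$, and both move to $\fail$ otherwise.
\end{enumerate}
\end{framed}

Both old weights are multiples of $g(c)$.
Thus equal weights need no rounding, and the rule is symmetric. For the same reason,
\begin{equation}\label{eq:inv}
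\text{the proposed weights lie between the old ones and have the same sum.}
\end{equation}

In a separate component of the state, all nodes run the four-state protocol of Appendix~\ref{app:four} from the start.
A node in $\fail$ outputs its opinion in that protocol.
Any other node outputs $A$ if $w\ge0$ and $B$ if $w<0$.
There are $4(13(M+1)+1)$ states in all.

Call a configuration \emph{unanimous} if no node is in $\fail$ and the weights are all positive or all negative.
Correctness does not depend on the clocks being close to each other.

\begin{lemma}\label{lem:majsafe}
Every reachable unanimous configuration is stable.
From any reachable configuration, the expected number of steps to a stable one is $O(Mn^3)$.
\end{lemma}

While all clocks stay in $[pm,(p+1)m)$ and no overflow occurs, the integers $x_v=2^pw_v$ undergo \emph{integer averaging}:
the selected values $x\ge y$ become $\lceil (x+y)/2\rceil$ and $\lfloor (x+y)/2\rfloor$.
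We need only a one-sided bound for this process.

\begin{lemma}\label{lem:avg}
Let $r\in\{-1,3\}$. Start integer averaging from $n$ integers in $[-6,6]$ whose mean is at most $r-1$.
With probability at least $1-7ne^{-k/32}$, all values are at most $r$ after $T$ steps.
\end{lemma}

The mean of the $x_v$ has absolute value $2^p\ep$.
If this is below $2$, the lemma confines the values to $[-3,3]$, which leaves room to double the precision.
Otherwise it gives all values the same sign.

\begin{lemma}\label{lem:majfast}
Let $P=\lceil\log_2(2/\ep)\rceil$. W.h.p.\ the configuration becomes unanimous within $(P+1)mn$ steps.
\end{lemma}

\begin{theorem}\label{thm:maj}
Given a polynomial upper bound on $n$, the symmetric protocol above has $O(\log^2 n)$ states and solves exact majority with probability~$1$ whenever $a_0\neq b_0$.
It stabilizes in time
\[
 O\Bigl(\log n\cdot\log\frac{2n}{|a_0-b_0|}\Bigr)=O(\log^2 n),
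\]
both w.h.p.\ and in expectation.\footnote{The factor $2$, left implicit in~\cite{BCER}, keeps the second logarithm away from zero when almost all nodes agree initially.}
\end{theorem}

\section{Leader election by a race with random jumps}\label{sec:le}

\subsection{The race}

The state of a node is a triple $(s,\ell,\pi)$, initially $(0,1,0)$.
Here $s\in\{0,\dots,M\}$ is the \emph{score}, the bit $\ell$ equals $1$ if the node is still a \emph{candidate}, and $\pi$ is the node's parity.
Exactly the candidates output ``leader''. There are $4(M+1)$ states.

\begin{framed}
\noindent\textbf{Update of $u$ on meeting $v$.}
Both nodes read the states held before the interaction.
Node $u$ applies the first rule that fits, if any, and then flips $\pi_u$.
\begin{enumerate}
\item If $(s_u,\ell_u,\pi_u)$ is lexicographically smaller than $(s_v,\ell_v,\pi_v)$, then $u$ is \emph{beaten}:
it sets $s_u\leftarrow s_v$ and $\ell_u\leftarrow0$.
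\item If $\ell_u=1$ and $s_u\in\{m,2m,\dots,km\}$, then $u$ makes a \emph{toss} with outcome $\pi_v$:
it adds $m$ to $s_u$ if $\pi_v=1$, and adds $1$ otherwise.
\item If $\ell_u=1$ and $s_u<M$, then $u$ adds $1$ to $s_u$.
\end{enumerate}
\end{framed}

\subsection{Analysis of the race}

\begin{lemma}\label{lem:lesafe}
Let $n\ge3$. Every reachable configuration has a candidate, and is stable if it has only one.
From any reachable configuration, the expected number of steps to a stable one is at most $2n^5$.
\end{lemma}

Call two nodes \emph{tied} if both are candidates, the population was balanced just before each toss that either has made,
and one of their two sequences of outcomes is a prefix of the other.
A pair that is not tied never becomes tied again.

Outcome $1$ takes a candidate across a block of $m$ scores in one interaction.
With outcome $0$ the crossing takes $m$ interactions, which is long enough for news of a faster rival to arrive.
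So survivors must be tied, and this is unlikely.

\begin{lemma}\label{lem:tied}
If the schedule is regular, then any two nodes that are candidates after step $Mn$ have made $k$ tosses each and are tied.
\end{lemma}

\begin{lemma}\label{lem:rare}
For any two fixed nodes, the probability that after step $Mn$ they have made $k$ tosses each and are tied is at most $e\,(2/3)^k$.
\end{lemma}

\begin{theorem}\label{thm:le}
Given a polynomial upper bound on $n\ge3$, the symmetric protocol above has $O(\log^2 n)$ states and elects a unique leader with probability~$1$.
It stabilizes in $O(\log^2 n)$ time, both w.h.p.\ and in expectation.
\end{theorem}

\section*{Appendix}
\appendix
\setcounter{section}{1}

\subsection{The four-state fallback}\label{app:four}

This is a form of the protocol in~\cite{DV,MNRS}.
Nodes start with their \emph{strong} opinions $A,B$, whose \emph{weak} versions are $a,b$.
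The only transitions, up to the order of the pair, are
\[
 (A,B)\to(a,b),\qquad (A,b)\to(A,a),\qquad (B,a)\to(B,b).
\]
Say $a_0>b_0$. The number of $A$'s minus the number of $B$'s is invariant, so an $A$ is always present.
Fewer than $n$ transitions of the first kind remove every $B$.
Then fewer than $n$ of the second kind remove every $b$, after which nothing changes.
At each step the awaited kind of transition occurs with probability at least $n^{-2}$.
So the protocol stabilizes within $2n^3$ expected steps from any reachable configuration.

\subsection{Proofs for Section~\ref{sec:maj}}

\begin{proof}[Proof of Lemma~\ref{lem:majsafe}]
Nodes never leave $\fail$. So in a reachable unanimous configuration no node has ever failed, and by~\eqref{eq:inv} the weights sum to $a_0-b_0$.
Their common sign is therefore correct.
By~\eqref{eq:inv} and the overflow rule, every interaction preserves unanimity and this sign.

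If no node is in $\fail$ and the configuration is not unanimous, then some pair has $w_uw_v\le0$.
Such a pair is selected with probability at least $n^{-2}$, and it then either fails or increases the sum of the clocks.
That sum never decreases and is at most $nM$.
Hence unanimity or a failure occurs within $n^2(nM+1)$ expected steps.
A failure spreads to all nodes within $n^3$ expected steps.
The four-state protocol then determines all outputs, and it stabilizes within $2n^3$ further expected steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Write $z^+=\max(z,0)$ and let $\Phi=\sum_v(x_v-r)^+$.
The values stay in $[-6,6]$, so each term is at most $7$, and at least $\Phi/7$ values exceed $r$.
The mean is invariant, so $\sum_v(r-x_v)\ge n$.
Each term of this sum is at most $9$, so at least $n/9$ values are below $r$.

Averaging $x$ and $y$ gives two integers that differ by at most $1$, so both are at least $r$ or both are at most $r$.
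Their contribution to $\Phi$ is therefore $(x+y-2r)^+$.
This is at most $(x-r)^++(y-r)^+$, and it is smaller by at least $1$ if $x>r>y$.
A pair of the latter kind is selected with probability at least $(\Phi/7)(n/9)/\binom n2\ge\Phi/(32n)$.
Thus after $T$ steps
\[
 \Prob[\Phi\ge1]\le\E[\Phi]\le 7n\Bigl(1-\frac1{32n}\Bigr)^{kn}\le7ne^{-k/32}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:majfast}]
By symmetry assume $a_0>b_0$. Note that $P\le\log_2n+2\le k$.
Let $\tau_p$ be the first step after which some clock equals $pm$, with $\tau_0=0$.
The largest clock grows by at most $1$ per step, so no clock exceeds $pm$ at that moment.

We first set aside the unlikely events.
For each $p\le P$, consider the numbers $x_v=2^pw_v$ after step $\tau_p+T$, and integer averaging on them driven by the next $T$ pairs of the schedule.
Since $\tau_p+T$ is a stopping time, these pairs are independent and uniform given the past.
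For $p<P$ apply Lemma~\ref{lem:avg} with $r=3$ to both $x$ and $-x$.
For $p=P$ apply it with $r=-1$ to $-x$.
The probability that in some application the numbers are defined and satisfy the hypotheses, but the conclusion is false, is at most $14(k+1)ne^{-k/32}=o(n^{-\alpha})$.
Assume that this does not happen and that the schedule is regular. The rest of the proof is deterministic.

We show by induction on $p\le P$ that
\begin{equation}\label{eq:ind}
\tau_p\le pmn,\quad\text{no overflow occurs up to step $\tau_p$,}\quad\text{and then all } |w_v|\le6\cdot2^{-p}.
\end{equation}
This is clear for $p=0$. Suppose it holds for some $p\le P$, and consider the $2T$ steps after $\tau_p$.

An interaction among them that proposes the clock $pm+i$, with $i\ge1$, ends a chain of $i$ interactions among them.
Indeed, if $i>1$ then one of its nodes has clock $pm+i-1$, obtained in an earlier interaction after $\tau_p$.
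By Lemma~\ref{lem:sched}(b), every proposed clock $c$ in these steps is thus below $(p+1)m\le M$.
So $g(c)\ge2^{-p}$, and by~\eqref{eq:inv} and~\eqref{eq:ind} there is no overflow.

Consequently the property of having clock at least $pm$ spreads as a broadcast, and by Lemma~\ref{lem:sched}(a) all nodes have it after step $\tau_p+T$.
During the next $T$ steps, the numbers $x_v=2^pw_v$ are therefore integers in $[-6,6]$, with mean $2^p\ep$, and undergo integer averaging.

If $p<P$, this mean lies in $(0,2)$. So after step $\tau_p+2T$ we have $|x_v|\le3$, that is, $|w_v|\le6\cdot2^{-(p+1)}$, for all $v$.
This bound persists by~\eqref{eq:inv}, and it excludes overflows while the proposed clocks are at most $(p+1)m$, hence up to and including step $\tau_{p+1}$.
Until then, a node that had clock $pm$ after step $\tau_p$ increases its clock in each of its interactions.
Lemma~\ref{lem:sched}(c) gives $\tau_{p+1}\le\tau_p+mn$, which proves~\eqref{eq:ind} for $p+1$.

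If $p=P$, the mean is at least $2$. So after step $\tau_P+2T\le(P+1)mn$ we have $-x_v\le-1$ for all $v$, and the configuration is unanimous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maj}]
By Lemma~\ref{lem:majsafe} the protocol stabilizes with probability $1$, and by Lemma~\ref{lem:majfast} it does so w.h.p.\ within $(P+1)mn$ steps.
Applying Lemma~\ref{lem:majsafe} to the configuration after that step bounds the expected number of steps by $(P+1)mn+n^{-\alpha}\cdot O(Mn^3)$.
Both bounds are $O(n\log n\log(2/\ep))$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:le}}

\begin{proof}[Proof of Lemma~\ref{lem:lesafe}]
Some candidate always holds the maximum score.
Indeed, only an unbeaten candidate can raise the maximum, and a candidate with the maximum score can be beaten only by a candidate with the same score, which survives the interaction.
In particular a sole candidate is never beaten. As no node regains candidacy, such a configuration is stable.

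When two candidates of different parities meet, one is beaten.
If two candidates have equal parities, a meeting of one of them with a third node makes the parities differ.
So while there are at least two candidates, their number drops within the next two steps with probability at least $n^{-4}$.
Fewer than $n$ drops are needed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tied}]
Let $v$ be a candidate after step $Mn$.
It has never been beaten, and by Lemma~\ref{lem:sched}(c) it has interacted at least $M$ times.
So its score has reached $M$, visiting every multiple of $m$ on the way.
For $1\le j\le k+1$, let $\sigma_v(j)$ be the step at which its score becomes $jm$.
For $j\le k$, its first interaction after $\sigma_v(j)$ is its $j$th toss.
Reaching score $m$ takes $m$ interactions, so $\sigma_v(1)>3T\ge n$ by Lemma~\ref{lem:sched}(b).
By Lemma~\ref{lem:sched}(d), the population is balanced before each toss of $v$.

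Let $u$ be another such candidate.
After any interaction, both scores are at least the larger of the two old scores.
So the property of having score at least $jm$ spreads as a broadcast, and Lemma~\ref{lem:sched}(a) gives
\begin{equation}\label{eq:close}
 |\sigma_u(j)-\sigma_v(j)|\le T\qquad(1\le j\le k+1).
\end{equation}
Suppose that their $j$th tosses differ, say with outcome $1$ for $u$ and $0$ for $v$.
To get from $jm$ to $(j+1)m$, node $u$ needs one interaction, hence at most $T$ steps by Lemma~\ref{lem:sched}(a).
Node $v$ needs $m$ interactions, hence more than $3T$ steps by Lemma~\ref{lem:sched}(b). Therefore
\[
 \sigma_v(j+1)>\sigma_v(j)+3T\ge\sigma_u(j)+2T\ge\sigma_u(j+1)+T,
\]
which contradicts~\eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Here we do not condition on regularity. Call the nodes $u$ and $v$.
If they are tied after step $t$, let $Y_t=(3/2)^j$, where $j$ is the smaller of their numbers of tosses. Otherwise let $Y_t=0$.
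Then $Y_0=1$ and always $Y_{t+1}\le\frac32Y_t$. Condition on the first $t$ steps, and suppose that $Y_t>0$.

If both nodes have made $j$ tosses, then $Y$ can grow only if they meet each other.
This has probability $\frac2{n(n-1)}$, so the expectation of $Y_{t+1}$ is at most $\bigl(1+\frac1{n(n-1)}\bigr)Y_t$.

Otherwise, say $v$ has made $j$ tosses and $u$ has made more.
Then $Y$ can grow only if the population is balanced, $s_v\in\{m,2m,\dots,km\}$, and $v$ is selected.
Given all this, the partner of $v$ is uniform among the other nodes.
With probability at least $1/3$, its parity differs from the outcome of toss $j+1$ of $u$.
In that event $v$ is beaten or tosses a different outcome, and $Y_{t+1}=0$.
Since $\frac23\cdot\frac32=1$, the expectation of $Y_{t+1}$ is at most $Y_t$.

Hence $\E[Y_{Mn}]\le\bigl(1+\frac1{n(n-1)}\bigr)^{Mn}\le e$.
The event in the lemma implies $Y_{Mn}=(3/2)^k$, and Markov's inequality gives the bound.
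\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:le}]
By Lemmas~\ref{lem:sched}, \ref{lem:tied} and~\ref{lem:rare}, two candidates remain after step $Mn$ with probability at most
$o(n^{-\alpha})+\binom n2e(2/3)^k=o(n^{-\alpha})$.
So by Lemma~\ref{lem:lesafe} the protocol stabilizes w.h.p.\ within $Mn=O(n\log^2n)$ steps.
By the same lemma it stabilizes with probability $1$, and within $Mn+2n^{5-\alpha}\le Mn+2$ steps in expectation.
\end{proof}

\subsection{Broadcasts, chains and parities in a random schedule}

We use two standard inequalities (see~\cite{McD}).
Chernoff's bound says that a binomial variable $X$ of mean $\mu$ satisfies $\Prob[X\le\mu/2]\le e^{-\mu/8}$.
McDiarmid's inequality says that if $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $d$, then
$\Prob[|Z-\E Z|\ge\lambda]\le2e^{-2\lambda^2/(nd^2)}$.

\begin{proof}[Proof of Lemma~\ref{lem:sched}]
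We bound the failure probability for a fixed interval of steps and, where relevant, a fixed node.

(a) When $i$ nodes are informed, put $\Psi=n/i-1$. The expected decrease of $\Psi$ in one step is
\[
 \frac{2i(n-i)}{n(n-1)}\cdot\frac n{i(i+1)}\ \ge\ \frac{n-i}{ni}=\frac\Psi n .
\]
Thus $\E[\Psi]\le ne^{-k}$ after $T$ steps.
Since $\Psi\ge1/n$ unless all nodes are informed, the failure probability is at most $n^2e^{-k}$.

(b) A random pair shares a node with a given pair with probability at most $4/n$.
So the expected number of chains of $m=36k$ interactions in $3T=3kn$ steps is at most
\[
 \binom{3T}m\Bigl(\frac4n\Bigr)^{m-1}\le n\Bigl(\frac{3eT}m\cdot\frac4n\Bigr)^m=n\Bigl(\frac e3\Bigr)^{36k}\le ne^{-k}.
\]

(c) The number of interactions of a node in $mn$ steps is binomial with mean $2m$.
It is below $m$ with probability at most $e^{-m/4}\le e^{-k}$.

(d) Let $Z_t$ be the number of nodes of parity $0$ minus the number of parity $1$ after step $t$.
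Condition on the first $t-n$ steps.
Each later step flips a given parity with probability $2/n$, so $|\E Z_t|=(1-4/n)^n|Z_{t-n}|\le e^{-4}n<0.02n$.
Changing one of the last $n$ pairs changes at most four parities, and so changes $Z_t$ by at most $8$.
By McDiarmid's inequality with $\lambda=n/4$, we have $|Z_t|\le0.27n$ except with probability $2e^{-n/512}$.
Each parity is then held by at least $0.365n$ nodes, which is at least $n/3+1$ for $n\ge32$.

A union bound over at most $n^2$ intervals of each kind and $n$ nodes gives a total failure probability of
$O(n^5e^{-k}+n^2e^{-n/512})=o(n^{-\alpha})$.
\end{proof}

\end{document}
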